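# Exactly Unbiased Risk Estimation for Nonsmooth Denoisers Under Mixed Poisson–Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Poisson–Gaussian unbiased risk estimator (PG-URE) of Le Montagner, Angelini and Olivo-Marin requires a weakly differentiable denoiser, which excludes hard thresholding. We remove this hypothesis. For a known gain $\zeta>0$ and read-out noise level $\sigma>0$, and for positive intensities, we give an explicit unbiased estimator of the risk of every measurable denoiser whose risk is finite. No such result holds for pure Gaussian noise. For denoisers of at most exponential growth, the derivative in PG-URE can be replaced, without bias, by an operator of sup-norm at most $\pi/\zeta+7/\sigma$, and no replacement has norm below $\pi/\zeta$. This yields an exactly unbiased estimator that calls the denoiser three times. For local denoisers with known neighborhoods and bounded residual, it is within $O(N^{-1/2})$, in root mean square, of the realized mean squared error on $N$ pixels. Finally, we characterize the integrable read-out noise laws for which a bounded replacement of the derivative exists.**

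***Index Terms*— Denoising, unbiased risk estimation, mixed Poisson–Gaussian noise, PG-URE, hard thresholding, Monte Carlo methods, aliasing.**

## I. INTRODUCTION

### A. Risk Estimation Background

A denoising algorithm $\boldsymbol f$ maps a noisy image $\boldsymbol y\in\mathbb R^N$ to an estimate of the ground truth $\boldsymbol x$. Its parameters would ideally be tuned by minimizing

$$\mathrm{MSE}=\frac1N\|\boldsymbol f(\boldsymbol y)-\boldsymbol x\|_2^2 .$$

Since $\boldsymbol x$ is unknown, one looks for a statistic of $\boldsymbol y$ with the same expectation. Such statistics go back to Stein [1] for Gaussian noise and to Hudson [2] for Poisson noise.

In low-light imaging both kinds of noise are present:

$$\boldsymbol y=\zeta\boldsymbol z+\boldsymbol b,\qquad \boldsymbol z\sim\mathcal P(\boldsymbol x/\zeta),\qquad \boldsymbol b\sim\mathcal N(0,\sigma^2\,\mathrm{Id}), \tag{1}$$

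where all components of $\boldsymbol z$ and $\boldsymbol b$ are independent. Throughout the paper, $\zeta>0$ and $\sigma>0$ are known and all functions are Borel measurable. Fig. 1 collects our notation.

| Notation | Meaning |
|---|---|
| $\boldsymbol e_k$, $\mathbf 1$ | Canonical basis image; image with all pixels equal to 1 |
| $\boldsymbol u\times\boldsymbol v$ | Pixelwise product |
| $s=\sigma/\zeta$ | Read-out noise level in photon units |
| $Q_k$, $D_k$ | Operators $Q$, $D$ acting on the variable $y_k$, the other pixels being frozen |

Fig. 1. Notation.

### B. PG-URE and Its Regularity Hypothesis

Building on Luisier, Blu and Unser [3], Le Montagner, Angelini and Olivo-Marin [4, Appendix A] proved that

$$\mathbb E\langle\boldsymbol x|\boldsymbol\phi(\boldsymbol y)\rangle=\mathbb E\sum_k\Big\{y_k\,\phi_k(\boldsymbol y-\zeta\boldsymbol e_k)-\sigma^2\frac{\partial\phi_k}{\partial y_k}(\boldsymbol y-\zeta\boldsymbol e_k)\Big\}. \tag{2}$$

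They assume that the $\phi_k(\boldsymbol y)$ are integrable, that $\boldsymbol\phi$ is weakly differentiable, and that the derivatives in (2) are integrable. Taking $\boldsymbol\phi=\boldsymbol f$ gives PG-URE.

This result has two limitations. First, as noted in [4], algorithms as common as wavelet hard thresholding are not weakly differentiable. Second, the practical version of PG-URE, which uses four calls to $\boldsymbol f$, relies on a Taylor expansion in $\zeta$ and on finite differences. It is therefore only approximately unbiased, even when $\boldsymbol f$ is smooth.

### C. Paper Outline

Section II removes the differentiability hypothesis for positive $\boldsymbol x$ (Theorem 1). For functions of at most exponential growth, it also gives a bounded substitute for the derivative in (2) (Theorem 2). Under the same growth condition, Section III derives an exactly unbiased three-call estimator, and bounds its error for local denoisers with bounded residual (Theorem 3). Section IV gives two lower bounds (Theorems 4 and 5) and treats non-Gaussian read-out noise (Theorem 6). The proofs are in the appendices.

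## II. UNBIASED RISK ESTIMATION WITHOUT DERIVATIVES

### A. Existing Approaches to Nonsmooth Denoisers

Under pure Gaussian noise, some regularity is necessary. Take $N=1$ and $\phi=1_{(0,\infty)}$, and let $g_\sigma$ be the noise density. An unbiased estimator of $x\,\mathbb E\phi(y)$ would provide $\psi$ with $\mathbb E\psi(x+b)=g_\sigma(x)$ on an interval. The Laplace transform of $\psi g_\sigma$ would then be that of a point mass, which is impossible.

Work on discontinuous denoisers has accordingly followed three routes.

- Tibshirani [5] and Mikkelsen and Hansen [6] add boundary terms to Stein's formula. These terms involve the unknown $\boldsymbol x$.
- Deledalle, Peyré and Fadili [7] smooth the jumps of hard thresholding and obtain a consistent but biased estimator.
- Coupled bootstrap and recorruption methods [8]–[10], and their antithetic refinements [11], [12], accept nonsmooth denoisers. They are unbiased for the risk in a noisier problem than the observed one.

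For pure Poisson noise, Hudson's identity needs no smoothness. For the mixed model, recent work such as [13] still starts from (2). We know of no earlier exactly unbiased estimator for discontinuous denoisers under (1).

### B. Role of the Photon Counts

In (1), the Gaussian noise is centered on the lattice $\zeta\mathbb Z$. Stein's formula is therefore needed only at lattice points, where frequencies differing by $2\pi/\zeta$ cannot be told apart. We use this freedom to replace the high frequencies of the denoiser by their aliases.

The estimation of a normal mean restricted to the integers was studied by Hammersley [14]. We also borrow biorthogonal functions and Bernstein-type bounds from the theory of spaces spanned by integer translates [15], [16].

Our kernels use the Gaussian window

$$w(u)=e^{-u^2/(2\lambda^2)},\qquad \lambda=s\sqrt{1+s},\qquad \kappa=1+\frac{s^2}{\lambda^2}=\frac{2+s}{1+s}.$$

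### C. Estimator for Every Denoiser of Finite Risk

For $n\ge1$, let $\theta_n=\log n$, and define

$$A(u)=\frac{\sqrt\kappa\,w(u)}{2\pi}\int_{-\pi}^{\pi}e^{\kappa s^2\xi^2/2}\cos(\kappa\xi u)\,d\xi,$$

$$A_n(t)=e^{\theta_n(t-n)-s^2\theta_n^2/2}\,A(t-n-s^2\theta_n).$$

For a function $\phi$ of one variable, set

$$Q\phi(t)=\zeta\sum_{n\ge1}n\,A_n(t/\zeta)\int_{\mathbb R}\phi\big(\zeta(n-1)+u\big)\,g_\sigma(u)\,du. \tag{3}$$

The operator $Q$ depends only on $\sigma$ and $\zeta$.

**Theorem 1.** *Let $\boldsymbol y$ follow (1), with all $x_k>0$. Let $\boldsymbol\phi:\mathbb R^N\to\mathbb R^N$ satisfy $\mathbb E|\phi_k(\boldsymbol y)|<\infty$ for all $k$. Then each series $Q_k\phi_k(\boldsymbol y)$ converges absolutely almost surely, its sum is integrable, and*

$$\mathbb E\langle\boldsymbol x|\boldsymbol\phi(\boldsymbol y)\rangle=\mathbb E\sum_kQ_k\phi_k(\boldsymbol y).$$

*Consequently, for every denoiser with $\mathbb E\{\mathrm{MSE}\}<\infty$, the statistic*

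$$\frac1N\Big(\|\boldsymbol f(\boldsymbol y)\|_2^2+\|\boldsymbol y\|_2^2-2\sum_kQ_kf_k(\boldsymbol y)-\zeta\langle\mathbf 1|\boldsymbol y\rangle\Big)-\sigma^2 \tag{4}$$

*has expectation $\mathbb E\{\mathrm{MSE}\}$.*

Of the hypotheses on $\boldsymbol\phi$ in (2), Theorem 1 keeps only the one that gives a meaning to the left-hand side.

### D. A Bounded Substitute for the Derivative

The kernel $A$ is exponentially large in $s^2$, so (4) can be very noisy. We now construct a better conditioned operator. Its first part is a windowed version of the classical Riesz–Boas differentiation formula for band-limited functions [17, Ch. 11], with nodes and weights

$$a_j=\frac{j+1/2}{\kappa},\qquad c_j=\frac{\kappa\,(-1)^j}{\pi\,(j+1/2)^2},\qquad j\in\mathbb Z.$$

Its second part corrects the error of this formula exactly on the lattice. Let $\tau(\xi)=2\arcsin(\sin(\xi/2))$ be the triangular wave equal to $\xi$ on $[-\pi,\pi]$. Let $\eta=\eta(\xi)\in[-\pi,\pi)$ be the alias of $\xi$, defined by $\xi-\eta\in2\pi\mathbb Z$. Set

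$$R(t,u)=\frac{\kappa^2}{\pi}\int_\pi^\infty\big(\xi-\tau(\xi)\big)\,e^{-\kappa s^2(\xi^2-\eta^2)/2}\,\sin\big((\xi-\eta)t+\kappa\eta u\big)\,d\xi, \tag{5}$$

$$D\phi(t)=\frac1\zeta\sum_jc_jw(a_j)\,\phi(t+\zeta a_j)+\frac1\zeta\int_{\mathbb R}w(u)\,R(t/\zeta+u,u)\,\phi(t+\zeta u)\,du. \tag{6}$$

We say that $\boldsymbol\phi$ has *at most exponential growth* if $\|\boldsymbol\phi(\boldsymbol y)\|_2\le Ce^{C\|\boldsymbol y\|_2}$ for some constant $C$.

**Theorem 2.** *For every $\boldsymbol x\in[0,\infty)^N$ and every $\boldsymbol\phi$ of at most exponential growth,*

$$\mathbb E\langle\boldsymbol x|\boldsymbol\phi(\boldsymbol y)\rangle=\mathbb E\sum_k\Big\{y_k\,\phi_k(\boldsymbol y-\zeta\boldsymbol e_k)-\sigma^2(D_k\phi_k)(\boldsymbol y-\zeta\boldsymbol e_k)\Big\}. \tag{7}$$

*Moreover, for every bounded $\phi:\mathbb R\to\mathbb R$,*

$$\sup|D\phi|\le\Big(\frac\pi\zeta+\frac7\sigma\Big)\sup|\phi|. \tag{8}$$

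Thus the exact PG-URE formula of [4] remains valid for discontinuous denoisers of at most exponential growth, once $\partial/\partial y_k$ is replaced by $D_k$.

## III. STOCHASTIC EVALUATION WITHOUT BIAS

A direct evaluation of (7) would require one integral per pixel. As in [18] and [4], we probe the denoiser with random perturbations instead. Here the perturbations have a fixed law, and no limit is taken.

### A. Evaluation of the Substitute Derivative

Appendix A shows that

$$|R|\le R_0:=\frac2\pi\min\Big\{\frac{\kappa}{s^2},\frac1{\pi^2s^4}\Big\},\qquad M:=\sum_j|c_j|w(a_j)+R_0\int_{\mathbb R} w\le\pi+\frac7s. \tag{9}$$

Let $\rho$ be the probability measure with mass $|c_j|w(a_j)/M$ at each $a_j$ and density $R_0w/M$ elsewhere. Put $W(t,a_j)=(-1)^jM$, and $W(t,u)=MR(t+u,u)/R_0$ when $u$ is not a node. Then $|W|\le M$, the function $W$ is 1-periodic in $t$, and

$$D\phi(t)=\frac1\zeta\,\mathbb E_{\delta\sim\rho}\big\{W(t/\zeta,\delta)\,\phi(t+\zeta\delta)\big\}. \tag{10}$$

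### B. Three-Call Estimator

Suppose that we know sets $V_k\ni k$ such that $f_k$ depends only on the pixels in $V_k$. Let $r\ge2$ be an integer such that each $V_k$ has at most $r$ elements and each pixel lies in at most $r$ of the sets. If nothing is known about $\boldsymbol f$, take $V_k=\{1,\dots,N\}$ and $r=\max(N,2)$.

Draw $m_k\sim\mathrm{Bernoulli}(1/r)$ and $\delta_k\sim\rho$, independently of each other and of $\boldsymbol y$. Random pixel masks are familiar from self-supervised denoising [19]. We keep a masked pixel only if no other pixel of its neighborhood is masked, and we divide by the probability of this event:

$$J_k=r\,(1-1/r)^{1-|V_k|}\;m_k\prod_{l\in V_k\setminus\{k\}}(1-m_l).$$

Let $\boldsymbol h=\boldsymbol f-\mathrm{Id}$ be the residual, and set

$$\boldsymbol y'=\boldsymbol y-\zeta\boldsymbol m,\qquad \boldsymbol y''=\boldsymbol y'+\zeta\,\boldsymbol m\times\boldsymbol\delta,$$

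$$S_k=y_k\big(h_k(\boldsymbol y)-h_k(\boldsymbol y')\big)+\frac{\sigma^2}{\zeta}\,W(y_k/\zeta,\delta_k)\,h_k(\boldsymbol y'').$$

The estimator is

$$\widehat{\mathrm{MSE}}=\frac1N\Big(\|\boldsymbol h(\boldsymbol y)\|_2^2+\zeta\langle\mathbf 1|\boldsymbol y\rangle+2\sum_kJ_kS_k\Big)+\sigma^2. \tag{11}$$

It calls $\boldsymbol f$ only at $\boldsymbol y$, $\boldsymbol y'$ and $\boldsymbol y''$.

### C. Deviation From the Realized MSE

Write $\Lambda_k=x_k+\sigma^2/\zeta+\zeta$ and $\Lambda^2=N^{-1}\sum_k\Lambda_k^2$.

**Theorem 3.** *Let $\boldsymbol x\in[0,\infty)^N$, and let $V_k$ and $r$ be as in Sec. III-B. If $\boldsymbol f$ has at most exponential growth, then $\mathbb E\{\widehat{\mathrm{MSE}}\}=\mathbb E\{\mathrm{MSE}\}$. If moreover $|h_k|\le L$ everywhere for all $k$, then*

$$\Big(\mathbb E\big(\widehat{\mathrm{MSE}}-\mathrm{MSE}\big)^2\Big)^{1/2}\le\big(66L\sqrt r+\sqrt2\,\zeta\big)\frac{\Lambda}{\sqrt N}. \tag{12}$$

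The expectation in (12) covers both the noise and the perturbations. For example, consider hard thresholding in a compactly supported orthonormal wavelet basis, with a fixed threshold and a fixed number of levels. Each discarded coefficient is at most the threshold in magnitude, so $r$ and $L$ are bounded independently of $N$. For bounded intensities, (11) is then exactly unbiased with error $O(N^{-1/2})$.

## IV. OPTIMALITY AND EXTENSION

### A. The Constant $\pi/\zeta$

The leading term of (8) is the Nyquist frequency of the photon lattice. It cannot be lowered.

**Theorem 4.** *Let $N=1$ and $\phi(t)=\operatorname{sign}\sin(\pi t/\zeta)$. If a bounded function $\psi$ satisfies*

$$x\,\mathbb E\phi(y)=\mathbb E\{y\,\phi(y-\zeta)-\sigma^2\psi(y-\zeta)\}\quad\text{for all }x>0,$$

*then $\sup|\psi|\ge\pi/\zeta$.*

Hence the best constant in (8), over all substitutes for the derivative, is $(1+o(1))\,\pi/\zeta$ as $\zeta/\sigma\to0$.

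### B. The Price of Exact Unbiasedness

The factor $\Lambda$ in (12) diverges as $\zeta\to0$. This cannot be avoided over the class of Theorem 3, even with unlimited access to the denoiser.

**Theorem 5.** *Let $L>0$, and suppose that $x_k>0$ and $x_k+\sigma^2/\zeta\ge10^4\zeta$ for all $k$. There is a pixelwise denoiser with $|h_k|\le L$ for which the following holds. Every estimator $T$, possibly randomized, that is unbiased for $\mathbb E\{\mathrm{MSE}\}$ on a neighborhood of $\boldsymbol x$ satisfies, at $\boldsymbol x$,*

$$\big(\mathbb E(T-\mathrm{MSE})^2\big)^{1/2}\ge\frac{L\Lambda}{75\sqrt N}.$$

In this regime, for bounded $r$ and $L\ge\zeta$, the worst-case bound (12) is therefore optimal among unbiased estimators up to a constant factor.

### C. Non-Gaussian Read-Out Noise

The Gaussian hypothesis can also be relaxed. The relevant condition is the one that governs the stability of integer translates in the work of Jia and Micchelli [15].

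**Theorem 6.** *Let $y=\zeta z+b$, where $z\sim\mathcal P(x/\zeta)$. Let $b$ be independent of $z$, with a known law such that $\mathbb E|b|<\infty$. Put $\nu(\xi)=\mathbb Ee^{i\xi b}$. The following are equivalent.*

1. *For every $\xi\in\mathbb R$ there is $j\in\mathbb Z$ with $\nu(\xi+2\pi j/\zeta)\ne0$.*
2. *There is a constant $C$ such that every bounded $\phi$ admits a function $\psi$ with $\sup|\psi|\le C\sup|\phi|$ and $x\,\mathbb E\phi(y)=\mathbb E\{y\,\phi(y-\zeta)-\psi(y-\zeta)\}$ for all $x>0$.*

Condition 1 holds, for example, for Laplace noise and for uniform noise on an interval of length less than $2\zeta$. The proof constructs $\psi$ by a linear formula that can be applied pixel by pixel. If $b$ also has finite variance, it gives an unbiased risk estimator for every bounded denoiser.

## V. CONCLUSION

With a positive gain and positive intensities, finiteness of the risk is enough for it to be estimated without bias under mixed Poisson–Gaussian noise. For denoisers of at most exponential growth, the derivative in PG-URE has a bounded substitute whose norm is asymptotically optimal as $\zeta/\sigma\to0$, and three calls give an exactly unbiased evaluation.

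The accuracy bound (12) is more restrictive than the unbiasedness results: it needs a bounded residual and is informative only when $r\ll N$. Its constants are not optimized, and we report no numerical experiments. For smooth denoisers, the approximate estimator of [4] may have a smaller variance.

## APPENDIX A
## DERIVATION OF THE DERIVATIVE-FREE IDENTITIES

In all the appendices we divide intensities by $\zeta$, so that $\zeta=1$ and $\sigma=s$. A single pixel is written $Y=Z+B$, where $Z$ has probabilities $p_x(n)=e^{-x}x^n/n!$. Except in Appendix D, $B$ has density $g=g_s$.

### A. Preliminary Lemmas

**Lemma 1.** *Let $B$ be any integrable variable independent of $Z$.*

*(a) If $U(Y)$ is integrable with mean zero for all $x$ in an open subinterval of $(0,\infty)$, then $\mathbb EU(n+B)=0$ for all integers $n\ge0$.*

*(b) Let $\phi,\psi$ be bounded, or of at most exponential growth if $B$ is Gaussian. The identity $x\,\mathbb E\phi(Y)=\mathbb E\{Y\phi(Y-1)-\psi(Y-1)\}$ holds for all $x>0$ if and only if*

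$$\mathbb E\psi(n+B)=\mathbb E\{B\phi(n+B)\}\quad\text{for all integers }n\ge-1.$$

*In that case it also holds for $x=0$.*

*Proof.* In (a), the power series $\sum_n\mathbb EU(n+B)\,x^n/n!$ vanishes on an interval, so its coefficients vanish. For (b), the relation $xp_x(n-1)=np_x(n)$ gives Hudson's identity

$$x\,\mathbb E\phi(Y)=\mathbb E\{Z\phi(Y-1)\}=\mathbb E\{Y\phi(Y-1)\}-\mathbb E\{B\phi(Y-1)\}.$$

Condition on $Z$ and compare power series as in (a). ∎

**Lemma 2.** *For real $d$, let $G_d(u)=w(u)g(d-u)$. Then*

$$\Gamma(d,\xi):=\int_{\mathbb R}G_d(u)e^{-i\kappa\xi u}\,du=\kappa^{-1/2}\,e^{-d^2/(2\kappa\lambda^2)}\,e^{-i\xi d}\,e^{-\kappa s^2\xi^2/2}.$$

*Proof.* Completing the square shows that $G_d$ is $\kappa^{-1/2}e^{-d^2/(2\kappa\lambda^2)}$ times the density of $\mathcal N(d/\kappa,s^2/\kappa)$. ∎

### B. Proof of Theorem 1

Since $\Gamma(d,\xi)=\mathbb E\{w(d+B)e^{-i\kappa\xi(d+B)}\}$, Lemma 2 gives, for every integer $d$,

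$$\mathbb EA(d+B)=\frac{e^{-d^2/(2\kappa\lambda^2)}}{2\pi}\int_{-\pi}^\pi\cos(\xi d)\,d\xi=1_{\{d=0\}}.$$

It also gives $\mathbb E|A(d+B)|\le C_0e^{-d^2/(2\kappa\lambda^2)}$, where $C_0=e^{\kappa\pi^2s^2/2}$.

Apply the Gaussian change of measure $\mathbb E\{e^{\theta B-s^2\theta^2/2}F(B-s^2\theta)\}=\mathbb EF(B)$ with $\theta=\theta_n$. For $j\ge0$ and $n\ge1$, we obtain

$$\mathbb EA_n(j+B)=1_{\{j=n\}},\qquad \mathbb E|A_n(j+B)|\le C_0\,n^{j-n}e^{-(j-n)^2/(2\kappa\lambda^2)}.$$

The sequence $j\mapsto n^j/j!$ is maximal at $j=n$. Hence $p_x(j)\,n^{j-n}\le p_x(n)\,x^{j-n}$. Averaging over $Z$ yields

$$\mathbb EA_n(Y)=p_x(n),\qquad \mathbb E|A_n(Y)|\le C_xp_x(n),$$

where $C_x=C_0\sum_{d\in\mathbb Z}x^de^{-d^2/(2\kappa\lambda^2)}$ is finite for $x>0$.

Let $\bar\phi_n=\mathbb E\phi(n+B)$, so that $Q\phi=\sum_{n\ge1}n\bar\phi_{n-1}A_n$. We have

$$\sum_{n\ge1}n|\bar\phi_{n-1}|\,\mathbb E|A_n(Y)|\le C_x\,x\sum_{n\ge0}p_x(n)|\bar\phi_n|\le C_x\,x\,\mathbb E|\phi(Y)|. \tag{13}$$

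This proves absolute convergence and integrability. Fubini's theorem then gives

$$\mathbb EQ\phi(Y)=\sum_{n\ge1}n\,p_x(n)\,\bar\phi_{n-1}=x\,\mathbb E\phi(Y).$$

For $N$ pixels, apply this identity and (13) conditionally on $(y_l)_{l\ne k}$, and sum over $k$. Formula (4) follows by expanding the MSE and using $\mathbb E\{y_k^2-y_k-s^2\}=x_k^2$. ∎

### C. Proof of Theorem 2

*Bounds on the kernel.* The function $\tau$ is 1-Lipschitz and $\tau(\pi)=\pi$. For $\xi=\pi+v$ with $v\ge0$, we thus have $|\xi-\tau(\xi)|\le2v$ and $\xi^2-\eta^2\ge2\pi v+v^2$. Therefore

$$|R|\le\frac{2\kappa^2}{\pi}\int_0^\infty v\,e^{-\kappa s^2(\pi v+v^2/2)}\,dv\le R_0,$$

where the last step drops either term of the exponent.

Next, $\sum_j|c_j|=\kappa\pi\le\pi+\pi/s$ and $\int w=\sqrt{2\pi}\,\lambda$. If $s\le1$, then $\kappa\sqrt{1+s}\le3/\sqrt2$, so

$$R_0\int w\le\sqrt{8/\pi}\;\frac{\kappa\sqrt{1+s}}{s}\le\frac{3.4}{s}.$$

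If $s\ge1$, then

$$R_0\int w\le\sqrt{8/\pi}\;\frac{\sqrt{1+s}}{\pi^2s^3}\le\frac1s.$$

This proves (9), and hence (8).

*Exactness on the lattice.* Fix $n\in\mathbb Z$ and $t\in\mathbb R$, and put $d=t-n$. Fourier inversion gives

$$G_d(u)=\frac\kappa{2\pi}\int_{\mathbb R}\Gamma(d,\xi)e^{i\kappa\xi u}\,d\xi.$$

The Fourier series of the triangular wave reads $\sum_jc_je^{i\kappa\xi a_j}=i\kappa\tau(\xi)$. Consequently,

$$G_d'(0)-\sum_jc_jG_d(a_j)=\frac{\kappa^2}{2\pi}\int_{\mathbb R}i\big(\xi-\tau(\xi)\big)\Gamma(d,\xi)\,d\xi. \tag{14}$$

Because $n$ is an integer, $e^{i(\xi-\eta)n}=1$. Lemma 2 therefore gives

$$\Gamma(d,\xi)=e^{-\kappa s^2(\xi^2-\eta^2)/2}\,e^{-i(\xi-\eta)t}\int_{\mathbb R}G_d(u)e^{-i\kappa\eta u}\,du.$$

Insert this in (14) and exchange the integrals, which the bounds above justify. The functions $\xi-\tau(\xi)$ and $\eta(\xi)$ are odd almost everywhere, and the first vanishes on $[-\pi,\pi]$. The integral in $\xi$ thus reduces to (5), and

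$$\sum_jc_jG_d(a_j)+\int_{\mathbb R}G_d(u)R(t,u)\,du=G_d'(0)=\frac{d\,g(d)}{s^2}. \tag{15}$$

Let $\phi$ have at most exponential growth. Multiply (15) by $\phi(t)$ and integrate in $t$. All sums and integrals converge absolutely, because $R$ is bounded and $w,g$ are Gaussian. After the substitutions $t=y+a_j$ and $t=y+u$, the left-hand side becomes $\int D\phi(y)g(y-n)\,dy$. Hence

$$s^2\,\mathbb ED\phi(n+B)=\mathbb E\{B\phi(n+B)\}\qquad(n\in\mathbb Z).$$

Lemma 1(b) gives (7) for one pixel. The general case follows by conditioning on the other pixels. ∎

## APPENDIX B
## ERROR OF THE THREE-CALL ESTIMATOR

We prove Theorem 3. Define the single-pixel version of $S_k$ by

$$\tilde S_k=y_k\big(h_k(\boldsymbol y)-h_k(\boldsymbol y-\boldsymbol e_k)\big)+s^2W(y_k,\delta_k)\,h_k\big(\boldsymbol y+(\delta_k-1)\boldsymbol e_k\big).$$

If $J_k\ne0$, then $k$ is the only masked pixel in $V_k$. Thus $J_kS_k=J_k\tilde S_k$. Put

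$$X_k=\tilde S_k-(y_k-x_k)h_k(\boldsymbol y),\qquad H_k=y_k+s^2-(y_k-x_k)^2.$$

Expanding the MSE gives

$$N\big(\widehat{\mathrm{MSE}}-\mathrm{MSE}\big)=2\sum_k(J_k-1)\tilde S_k+2\sum_kX_k+\sum_kH_k. \tag{16}$$

### A. Unbiasedness

The $J_k$ have mean 1 and are independent of $(\boldsymbol y,\boldsymbol\delta)$. The $H_k$ have mean zero. By (10), the periodicity of $W$ and the one-pixel case of (7),

$$\mathbb E\{X_k\mid(y_l,\delta_l)_{l\ne k}\}=0. \tag{17}$$

All three sums in (16) are therefore centered.

### B. Second Moments

Assume $|h_k|\le L$. We have $\mathbb Ey_k^2=x_k^2+x_k+s^2\le\Lambda_k^2$ and $s^2M\le\pi s^2+7s\le7\Lambda_k$. Also,

$$|\tilde S_k|\le L(2|y_k|+s^2M),\qquad |X_k|\le L(x_k+|y_k|+s^2M).$$

Hence $\mathbb E\tilde S_k^2$ and $\mathbb EX_k^2$ are both at most $81L^2\Lambda_k^2$.

*First sum.* Fix $k$. There are three cases for $\operatorname{Cov}(J_k,J_l)$.

- If $l=k$, it is at most $r(1-1/r)^{1-r}\le er$.
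- If $l\ne k$ and either $l\in V_k$ or $k\in V_l$, then $J_kJ_l=0$ and the covariance is $-1$. There are at most $2r$ such indices.
- Otherwise $n_{kl}:=|V_k\cap V_l|\le r-1$, and the covariance equals $(1-1/r)^{-n_{kl}}-1$. By convexity, it lies between $0$ and $(e-1)n_{kl}/(r-1)$. Moreover, $\sum_{l\ne k}|V_k\cap V_l|\le r(r-1)$.

Each row of the covariance matrix thus has absolute sum at most $(2e+1)r\le7r$, which bounds its operator norm. Conditioning on $(\boldsymbol y,\boldsymbol\delta)$ gives

$$\mathbb E\Big(\sum_k(J_k-1)\tilde S_k\Big)^2\le7r\cdot81L^2N\Lambda^2.$$

*Second sum.* If $k\notin V_l$, then $X_l$ does not depend on $(y_k,\delta_k)$, so (17) gives $\mathbb EX_kX_l=0$. Therefore

$$\mathbb E\Big(\sum_kX_k\Big)^2\le\sum_l\sum_{k\in V_l}\frac{\mathbb EX_k^2+\mathbb EX_l^2}{2}\le r\cdot81L^2N\Lambda^2.$$

*Third sum.* The third and fourth cumulants of $y_k$ both equal $x_k$. Hence $\mathbb EH_k^2=2(x_k+s^2)^2+s^2\le2\Lambda_k^2$, and the $H_k$ are independent.

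Minkowski's inequality in (16), together with $18(\sqrt7+1)<66$, proves (12). ∎

## APPENDIX C
## LOWER BOUNDS

### A. An Averaging Lemma

For an integrable variable $B$, define

$$\Phi(\xi)=\sup_P\big|\mathbb E\{e^{i\xi B}P(B)\}\big|,$$

where $P$ ranges over the complex 1-periodic functions with $|P|\le1$.

**Lemma 3.** *If $|\psi|\le C$ and $\mathbb E\psi(n+B)=c\,e^{i\xi n}$ for all integers $n\ge0$, then $|c|\le C\,\Phi(\xi)$.*

*Proof.* Let $\psi_K(t)=K^{-1}\sum_{n=0}^{K-1}e^{-i\xi n}\psi(t+n)$. Then $|\psi_K|\le C$, $\mathbb E\psi_K(B)=c$, and

$$|\psi_K(t+1)-e^{i\xi}\psi_K(t)|\le2C/K.$$

Let $P_K$ be the 1-periodic function equal to $e^{-i\xi t}\psi_K(t)$ on $[0,1)$. Iterating the last inequality gives $|\psi_K(t)-e^{i\xi t}P_K(t)|\le2C|\lfloor t\rfloor|/K$. Thus $|c|\le C\Phi(\xi)+2C\,\mathbb E|\lfloor B\rfloor|/K$. Let $K\to\infty$. ∎

### B. Proof of Theorem 4

Let $q=e^{-2\pi^2s^2}$ and $\Theta(t)=\sum_j(-1)^jg(t+j)$. Poisson summation and Jacobi's product formula [20, Ch. 21] give

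$$\begin{aligned}\Theta(t)&=2\sum_{l\ge0}q^{(l+1/2)^2}\cos\big((2l+1)\pi t\big)\\&=2q^{1/4}\cos(\pi t)\prod_{l\ge1}(1-q^{2l})\big(1+2q^{2l}\cos(2\pi t)+q^{4l}\big).\end{aligned}$$

In particular, $\Theta>0$ on $(-1/2,1/2)$. Periodizing the integral that defines $\Phi(\pi)$, we obtain

$$\Phi(\pi)=\int_{-1/2}^{1/2}\Theta=\frac4\pi\sum_{l\ge0}\frac{(-1)^lq^{(l+1/2)^2}}{2l+1}\le\frac2\pi\,\Theta(0).$$

By Lemma 1(b), for $n\ge0$,

$$\mathbb E\psi(n+B)=-(-1)^n\int_{\mathbb R}g'(t)\phi(t)\,dt=2(-1)^n\,\Theta(0).$$

Lemma 3 with $\xi=\pi$ now gives $\sup|\psi|\ge\pi$. ∎

### C. Proof of Theorem 5

Let $\omega=1/44$, and write $\|\cdot\|$ for the $L^2$ norm of a random variable. The next lemma shows that an unbiased estimator of zero cannot be too strongly correlated with $e^{i\omega Y}$.

**Lemma 4.** *Let $x>0$. Let $U$ be complex-valued, with $\|U(Y)\|<\infty$ and $\mathbb EU(n+B)=0$ for all integers $n\ge0$. Then $|\mathbb E\{U(Y)e^{-i\omega Y}\}|\le\frac12\|U(Y)\|$.*

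*Proof.* Fix $n\ge0$ and consider the entire function $F(\beta)=\mathbb E\{U(n+B)e^{\beta B/s^2}\}$. By a Gaussian change of measure, it vanishes at $0,1,2,\dots$. By the Cauchy–Schwarz inequality,

$$|F(\beta)|\le\|U(n+B)\|\,e^{(\operatorname{Re}\beta)^2/s^2}.$$

Put $\alpha=\omega s^2$, $K=\lceil\alpha\rceil$ and $H=s\sqrt{K/2}$. Then $H^2\ge\alpha^2/(2\omega)>\alpha^2$, and $j<\alpha$ for $0\le j<K$. Divide $F$ by the Blaschke factors $H(\beta-j)/(H^2-j\beta)$ for $0\le j<K$, and apply the maximum principle on $|\beta|\le H$. At $\beta=-i\alpha$, each factor has modulus at most $\sqrt2\,\alpha/H$. Therefore

$$|F(-i\alpha)|\le\|U(n+B)\|\,e^{K/2}\Big(\frac{\sqrt2\,\alpha}{H}\Big)^K\le\|U(n+B)\|\,(4e\omega)^{K/2}\le\tfrac12\|U(n+B)\|.$$

The left-hand side equals $|\mathbb E\{U(n+B)e^{-i\omega(n+B)}\}|$. Average over $n$ with weights $p_x(n)$ and use the Cauchy–Schwarz inequality. ∎

Consider the four denoisers with residuals $h_k=\pm L\cos(\omega y_k)$ and $h_k=\pm L\sin(\omega y_k)$. Suppose that they have estimators $T_{\cos}^\pm$ and $T_{\sin}^\pm$ that are unbiased near $\boldsymbol x$, each with root mean square error at most $\varepsilon<\infty$ at $\boldsymbol x$. It suffices to show that $\varepsilon\ge L\Lambda/(75\sqrt N)$. By conditioning on $\boldsymbol y$, we may assume that the estimators are not randomized.

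Set

$$\mathcal T=\frac N{4L}\Big(T_{\cos}^+-T_{\cos}^-+i\big(T_{\sin}^+-T_{\sin}^-\big)\Big),\qquad \Delta=\mathcal T-\sum_k(y_k-x_k)e^{i\omega y_k}.$$

The same linear combination of the four MSEs equals $\sum_k(y_k-x_k)e^{i\omega y_k}$. Hence $\mathbb E\Delta=0$ and $\|\Delta\|^2\le N^2\varepsilon^2/(2L^2)$. Since the pixels are independent, Bessel's inequality gives

$$\sum_k\big\|\mathbb E\{\Delta\mid y_k\}\big\|^2\le\frac{N^2\varepsilon^2}{2L^2}. \tag{18}$$

Fix $k$ and define

$$U(y_k)=\mathbb E\Big\{\mathcal T-\sum_{l\ne k}(y_l-x_l)e^{i\omega y_l}\,\Big|\,y_k\Big\}-y_ke^{i\omega y_k}+(y_k-i\omega s^2)e^{i\omega(y_k-1)}.$$

The function $U$ does not depend on the $k$th intensity. When only that intensity varies near $x_k$, $U(y_k)$ keeps mean zero, by unbiasedness and by (2) applied to $e^{i\omega t}$. Lemmas 1(a) and 4 therefore apply to $U$. Moreover,

$$\mathbb E\{\Delta\mid y_k\}=U(y_k)+\big(\mu-(y_k-x_k)\big)e^{i\omega(y_k-1)},\qquad \mu=x_k(e^{i\omega}-1)+i\omega s^2.$$

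Let $v=x_k+s^2$, which is the variance of $y_k$. Then $|\mu|\ge\operatorname{Im}\mu\ge v\sin\omega$. Lemma 4 gives

$$\big\|U+\mu e^{i\omega(y_k-1)}\big\|^2\ge\|U\|^2-|\mu|\,\|U\|+|\mu|^2\ge\tfrac34|\mu|^2.$$

Since $v\ge10^4$ and $\Lambda_k=v+1$, it follows that

$$\big\|\mathbb E\{\Delta\mid y_k\}\big\|\ge\frac{\sqrt3}{2}\,v\sin\omega-\sqrt v\ge\frac v{51}-\frac v{100}\ge\frac{\Lambda_k}{105}.$$

Inserting this in (18) yields $\varepsilon\ge\sqrt2\,L\Lambda/(105\sqrt N)\ge L\Lambda/(75\sqrt N)$. ∎

## APPENDIX D
## GENERAL READ-OUT NOISE

We prove Theorem 6. Here $B$ is any integrable variable, with characteristic function $\nu$. We use Wiener's lemma [21, Ch. 1]: if the Fourier transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with the Fourier transform of an integrable function.

### A. Sufficiency

Under condition 1, the open set $\{\nu\ne0\}$ projects onto all of $\mathbb R/2\pi\mathbb Z$. Lifting a finite smooth partition of unity gives a smooth function $\chi$, compactly supported in $\{\nu\ne0\}$, such that $\sum_j\chi(\xi+2\pi j)=1$.

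Choose a Schwartz function $\gamma$ with $\hat\gamma=1$ on the support of $\chi$. The product $\nu\hat\gamma$ is the Fourier transform of an integrable function. Wiener's lemma then shows that

$$A^\nu(t)=\frac1{2\pi}\int\frac{\chi(\xi)}{\nu(\xi)}\,e^{i\xi t}\,d\xi$$

is integrable. Since $A^\nu=A^\nu*\gamma$, we have $C_1:=\sup_t\sum_{n\in\mathbb Z}|A^\nu(t-n)|<\infty$. For every integer $d$,

$$\mathbb EA^\nu(d+B)=\frac1{2\pi}\int\chi(\xi)e^{i\xi d}\,d\xi=1_{\{d=0\}}.$$

Given a bounded $\phi$, set

$$\psi(t)=\sum_{n\in\mathbb Z}\mathbb E\{B\phi(n+B)\}\,A^\nu(t-n).$$

Then $\sup|\psi|\le C_1\,\mathbb E|B|\,\sup|\phi|$. By dominated convergence, $\mathbb E\psi(n+B)=\mathbb E\{B\phi(n+B)\}$ for every integer $n$. Lemma 1(b) gives condition 2.

### B. Necessity

Assume condition 2, and let $P$ be 1-periodic with $|P|\le1$. Apply the condition to the real and imaginary parts of $e^{i\xi t}P(t)$. By Lemma 1(b), we obtain $\psi$ with $|\psi|\le2C$ and

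$$\mathbb E\psi(n+B)=e^{i\xi n}\,\mathbb E\{Be^{i\xi B}P(B)\}\qquad(n\ge0).$$

Lemma 3 then gives

$$\Big|\frac{d}{d\xi}\,\mathbb E\{e^{i\xi B}P(B)\}\Big|\le2C\,\Phi(\xi).$$

Integrating and taking the supremum over $P$, we get

$$\Phi(\xi)\le\Phi(\xi_0)+2C\,\Big|\int_{\xi_0}^\xi\Phi\Big|\qquad(\xi,\xi_0\in\mathbb R).$$

The function $\Phi$ is $\mathbb E|B|$-Lipschitz and $\Phi(0)=1$. By Grönwall's inequality, it has no zero.

Suppose that $\nu(\xi_0+2\pi j)=0$ for all $j\in\mathbb Z$. The complex measure $P\mapsto\mathbb E\{e^{i\xi_0B}P(B)\}$ on $\mathbb R/\mathbb Z$ would then have only zero Fourier coefficients, and so would vanish. This would give $\Phi(\xi_0)=0$, a contradiction. ∎
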